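# The Spectral Price of Huber Contamination: Sharp Limits for Dependent Data and TD Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy evaluation from one trajectory averages rewards that are correlated in time. If each reward is replaced by an arbitrary value with probability $\epsilon$, some error remains however long the trajectory is. For finite-variance data, existing bounds put the square of this error floor at $\epsilon$ times a variance, as for independent samples. We determine how the floor depends on the correlations. For stationary data with spectral density at most $S$, the squared minimax floor for estimating the mean is $(\min S+o(1))\,\epsilon$ as $\epsilon\to0$. A matrix version holds in every dimension, with the same exact constant, and a convex program of polynomial size attains it. For lazy reversible chains the law holds up to a constant factor for all $\epsilon$ bounded away from $1/2$, uniformly in the mixing time. A relaxation time $\tau$ can then divide the squared floor by order $\tau$. For TD learning with arbitrary linear features we obtain a finite-time bound whose leading corruption term is within a factor of two of optimal. We also show that the largest undetectable bias is given exactly by Shannon's water-filling formula.

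## 1 Introduction

Maity and Mitra (2025a) studied temporal difference (TD) learning when each reward on a Markovian trajectory is corrupted with probability $\epsilon$ and clean rewards have only two moments. Their main tool is a robust mean estimator for Markovian data. It thins the trajectory until the samples are nearly independent and then takes a median of means. The resulting squared error contains a term of order $\epsilon$ times the second moment of the rewards. They showed that a term of order $\epsilon$ is unavoidable for independent samples, and left lower bounds that reflect Markov sampling to future work.

**Motivation.** Thinning discards the order of the samples, and the order carries information about the attack. The attacker does not choose when to act, so most of its changes are isolated in time. Isolated changes put the same power at every frequency. They can therefore pass as clean data only if the clean data could have that much power at *every* frequency. This suggests that the independent case does not give the right answer, and raises the following question.

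*What is the exact price of Huber contamination, as a function of the correlations in the data?*

**Our Contributions.**

- **A spectral law (main result).** Theorem 3 identifies the floor to first order in $\epsilon$, with its constant, for every continuous spectral density in every dimension. It is governed by the largest white component of the spectrum. In one dimension, any nonzero autocorrelation gives a strictly smaller constant than independent data of the same variance.
- **An optimal estimator.** Theorem 2 gives a finite-time guarantee for a convex program. It holds for individual sequences and involves no mixing time.
- **Slow mixing lowers the floor.** For lazy reversible chains, Corollary 4 gives matching bounds that are uniform in the mixing time. The gain disappears if the attacker chooses when to act, or if the estimator uses only the marginal law of the samples.
- **TD learning.** Theorem 5 gives a leading corruption term $2\sqrt{\epsilon\min S}/(1-\gamma)$ for any features, where $S$ is the reward spectrum. The lower bound is half of this.
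- **A water-filling law.** Theorem 1 computes the largest undetectable bias for every $\epsilon$. It also gives a minimax lower bound that depends on the whole spectrum.

**Related Work.** For independent data with bounded covariance, the floor is of order $\sqrt\epsilon$ times the largest standard deviation (Diakonikolas et al., 2017; Lugosi and Mendelson, 2021). Reweighting samples until an empirical second moment is small comes from this literature. Two-point lower bounds go back to Huber (1964); see also M. Chen et al. (2018). In reinforcement learning, Cayci and Eryilmaz (2023) treat heavy tails without corruption. Maity and Mitra (2025b, 2026) treat corrupted tabular Q-learning by estimating each state-action pair separately.

Recent robust estimators for time series control dependence through mixing-type coefficients (Lecestre, 2023; Alquier et al., 2026). The observation that outliers stand out where the spectrum is low is much older (Kleiner et al., 1979), and Martin and Yohai (1986) developed influence functionals for time series. Closest to our approach is the robust Kalman filter of S. Chen et al. (2022). They exploit random corruption times to track a known linear Gaussian system, and they show that chosen times are harder. The device of allowing one outlier per window appears in Schick and Mitter (1994). Undetectable attacks on control systems are studied by Bai et al. (2015). To our knowledge, no earlier work determines the minimax bias in terms of the spectrum.

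## 2 Model and Problem Formulation

Throughout, $0<\epsilon\le\epsilon_0<1/2$, and $C$ denotes constants that depend only on $\epsilon_0$. The symbol $\int$ is the average over frequencies $\lambda\in[0,2\pi]$. Unmarked norms are Euclidean or operator norms, and $u^*$ is the conjugate transpose.

**Dependent Data.** An *envelope* is a continuous $2\pi$-periodic function $S$, with values in the positive semidefinite Hermitian $d\times d$ matrices, such that $S(-\lambda)=\overline{S(\lambda)}$. Let $\mathcal P(S)$ be the class of stationary square-integrable processes $X$ in $\mathbb R^d$ for which every power of the shift is ergodic and
$$\operatorname{Cov}(X_k,X_0)=\int e^{\mathrm ik\lambda}S_X(\lambda),\qquad S_X\preceq S .$$
The mean is unrestricted. A function of a stationary, finite, irreducible and aperiodic chain, observed with conditionally independent noise of finite variance, belongs to such a class.

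**The Corruption Model.** Let $B_t$ be independent Bernoulli$(\epsilon)$ coins, independent of the clean data. The learner sees $Y_t=X_t$ if $B_t=0$. If $B_t=1$, then $Y_t$ is arbitrary and may depend on all the data and all the coins. The *floor* is
$$\beta(\epsilon,S)=\inf_{(\hat\mu_T)}\ \sup_{X\in\mathcal P(S),\ \text{attack}}\ \limsup_{T\to\infty}\ \mathbb E\,\|\hat\mu_T(Y_1,\dots,Y_T)-\mathbb EX_0\| .$$
We write $\mathcal G$ for the event that fewer than half of the $T$ samples are corrupted. Chernoff's bound gives $\mathbb P(\mathcal G^c)\le\varrho^T$, where $\varrho=2\sqrt{\epsilon_0(1-\epsilon_0)}<1$.

**The Policy Evaluation Problem.** We use the model of Maity and Mitra (2025a). The states $s_t$ form a stationary, finite, irreducible and aperiodic chain with mixing time $\tau_{mix}\ge1$. Given the states, the rewards $r_t$ are independent. The law of $r_t$ depends only on $s_t$, and has mean in $[-\bar r,\bar r]$ and variance at most $\rho^2$. The features $\phi_t=\phi(s_t)\in\mathbb R^K$ satisfy $\|\phi_t\|\le1$ and $\Sigma=\mathbb E\phi_t\phi_t^\top\succeq\omega I$ with $\omega>0$. For a discount factor $\gamma\in(0,1)$, the TD fixed point $\theta^\star$ solves
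$$\mathbb E[\phi_t\delta_t]=0,\qquad \delta_t=r_t+\gamma\phi_{t+1}^\top\theta^\star-\phi_t^\top\theta^\star .$$
The learner sees the features and the corrupted rewards.

**Technical Challenges.** Three difficulties shape the estimator. First, a large value that persists is likely to be genuine, so clipping by magnitude loses too much. Second, in high dimensions a harmful outlier can have a typical norm. Third, runs of about $\log T$ corrupted samples do occur, and they must be repaired without paying for the stationary variance.

## 3 Motivation: Vulnerability to Undetectable Attacks

Let $d=1$. An attack is *causal* if $Y_t=X_t+B_tW_t$, where $(X,B,W)$ is stationary and $B_t$ is independent of
$$\mathcal F_t=\sigma\big((X_s)_{s\in\mathbb Z},\,(B_s)_{s<t},\,(W_s)_{s\le t}\big).$$
It is *undetectable* if $Y\in\mathcal P(S)$, so that the observations could have been clean.

Suppose $\int\log S>-\infty$. For $q\in(0,1)$, define $\vartheta$ and $P(q,S)>0$ by
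$$\int\log_+\frac{\vartheta}{S}=\log\frac1{1-q},\qquad P(q,S)=\int(\vartheta-S)_+ .\tag{1}$$

**Theorem 1 (Water-filling law).** *Let $d=1$ and $\int\log S>-\infty$.*

*(a) The maximum of $|\mathbb EY_0-\mathbb EX_0|^2$, over all stationary square-integrable $X$ and all undetectable causal attacks, equals $P(\epsilon,S)$. It is attained with $X\in\mathcal P(S)$.*

*(b) Even against causal attacks, $\beta(\epsilon,S)^2\ge P\big(\epsilon/(1-\epsilon),S\big)$.*

**Discussion.** The quantity $P(q,S)$ is the power needed to communicate at rate $\frac12\log\frac1{1-q}$ through Gaussian noise with spectrum $S$. The same rate arises in mean-square stabilization over a link that is available with probability $q$ (Elia, 2005). With one constant feature, an undetectable attack can thus move the TD fixed point by $\sqrt{P(\epsilon,S)}/(1-\gamma)$.

As $\epsilon\to0$, the level $\vartheta$ falls to $\min S$, so only the lowest part of the spectrum matters. Part (a) does not bound the floor from above, because an attacker may accept detection. The next section handles all attacks.

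## 4 Robust Mean Estimation with Dependent Data

**The Setting.** We observe $y_1,\dots,y_T\in\mathbb R^d$, where $T=mn$ and $n\ge3$. Fix a nonempty set $\Lambda\subseteq\{2\pi k/n:1\le k<n\}$ and positive definite Hermitian matrices $\Gamma_\lambda$, $\lambda\in\Lambda$. A *test* is a pair $(\lambda,u)\in\Lambda\times\mathbb C^d$ with $u^*\Gamma_\lambda u\le1$. Put
$$\|v\|_\Gamma=\sup_{(\lambda,u)}|u^*v|=\max_{\lambda\in\Lambda}\|\Gamma_\lambda^{-1/2}v\| .$$
The basic choice is one frequency and $\Gamma_\lambda=I$, which gives the Euclidean norm. From two further inputs $\bar S,\bar D>0$ we set
$$M=\tfrac12\sqrt{\bar S/\epsilon},\qquad \nu=n\sqrt{\bar D}.$$

**Description of `SpecMean`.**

**1) Blocks and windows.** Split $\{1,\dots,T\}$ into consecutive blocks $I_1,\dots,I_m$ of length $n$, and let $F_i(\lambda)=\sum_{t\in I_i}e^{-\mathrm i\lambda t}y_t$. For $0\le l\le L=\lceil\log_2m\rceil$, let $I_{i,l}$ be the union of the blocks $I_{i'}$ with $|i'-i|<2^l$. Then $I_{i,0}=I_i$, the window $I_{i,L}$ is the whole sample, and $2^l\le|I_{i,l}|\le2^{l+1}n$.

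**2) Explanations.** An *explanation* $o$ of block $i$ has an anchor $v\in\{y_1,\dots,y_T\}$, a level $k\in\{0,\dots,L\}$, and trusted sets $\mathcal T_l\subseteq I_{i,l}$ with $|\mathcal T_l|>|I_{i,l}|/2$ for $k\le l\le L$. It also has one of three types. The type determines the repaired values $z_t(o)$, $t\in I_i$, and a penalty $p(o)$.

| Type | Restriction | Repair | $p(o)$ |
|---|---|---|---|
| intact | $k=0$, $\mathcal T_0=I_i$ | $z_t=y_t$ | $0$ |
| spike at $j\in I_i$ | $k=0$, $\mathcal T_0=I_i\setminus\{j\}$ | $z_j=v$, otherwise $z_t=y_t$ | $1$ |
| burst | none | $z_t=v$ | $16^k/\epsilon$ |

The *roughness* of $o$ in direction $u$ is
$$c(o,u)=\mathbf 1\{o\text{ is a spike}\}\,g_0+\epsilon\sum_{l=k}^L16^{-l}g_l,\qquad g_l=\sum_{t\in\mathcal T_l}|u^*(y_t-v)|^2 .$$

**3) The convex program.** Let $\alpha_i$ be a distribution on the explanations of block $i$, and let $a_i$ be the probability it gives to the intact type. Choose $\hat\alpha$ to minimize
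$$\frac MT\sum_i(a_i-\log a_i)+\Xi(\alpha),\tag{2}$$
where
$$\Xi(\alpha)=\sup_{(\lambda,u)}\frac1T\sum_i\left(\frac{a_i|u^*F_i(\lambda)|^2}{4M}+\mathbb E_{o\sim\alpha_i}\Big[\nu n\,p(o)+\frac{2n}{\nu}c(o,u)\Big]\right).$$
Return $\hat\mu=\frac1T\sum_i\sum_{t\in I_i}\mathbb E_{o\sim\hat\alpha_i}z_t(o)$.

This program has polynomial size. For each block and each choice of type, spike position, level and anchor, record its probability $b$. Also record the probability $b_{l,t}$ that this choice is made and $t\in\mathcal T_l$. For each unrestricted trusted set, the attainable values are exactly those with
$$0\le b_{l,t}\le b,\qquad \sum_tb_{l,t}\ge(\lfloor|I_{i,l}|/2\rfloor+1)\,b,$$
because this polytope has $0/1$ vertices when $b=1$. The objective and the output depend only on these variables. Moreover, $\Xi$ is a maximum of largest eigenvalues of matrices that are linear in them. We state our guarantees for exact minimizers.

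The guarantee involves two statistics of the clean sequence $x$:
$$\mathsf S(x)=\sup_{(\lambda,u)}\frac1T\sum_i\Big|\sum_{t\in I_i}e^{-\mathrm i\lambda t}u^*x_t\Big|^2,$$
$$\mathsf D(x)=\sup_{(\lambda,u)}\frac1T\sum_{t<T}|u^*(x_{t+1}-x_t)|^2+\frac{\log(d|\Lambda|)}{\epsilon T}\max_{t<T}\|x_{t+1}-x_t\|_\Gamma^2 .$$

**Theorem 2 (Performance of `SpecMean`).** *Let $x_1,\dots,x_T$ be any sequence, deterministic or random, that is independent of the coins. Suppose $\mathbb E\,\mathsf S(x)\le\bar S$ and $\mathbb E\,\mathsf D(x)\le\bar D$. Then, under every attack,*
$$\mathbb E\Big[\Big\|\hat\mu-\frac1T\sum_tx_t\Big\|_\Gamma\mathbf 1_{\mathcal G}\Big]\le(1+Cn\epsilon)\sqrt{\epsilon\bar S}+Cn^3\epsilon\sqrt{\bar D}.$$

**Discussion.** The estimator tracks the clean sample mean, so no samples are lost to thinning. The first term is an averaged periodogram at frequencies that we are free to choose. The second term is of lower order in $\epsilon$ and involves only increments.

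For stationary data, let $S_n$ be the Fejér mean of $S$, that is, its convolution with $\frac1n|\sum_{t=1}^ne^{\mathrm i\lambda t}|^2$. With $d=1$, one frequency $\lambda$ and $\Gamma_\lambda=1$, every $X\in\mathcal P(S)$ satisfies, for every $T$,
$$\mathbb E\,\mathsf S(X)\le S_n(\lambda),\qquad \mathbb E\,\mathsf D(X)\le\mathbb E(X_1-X_0)^2\le\int|1-e^{\mathrm i\lambda}|^2S.\tag{3}$$

## 5 Robust TD Learning Algorithm

Our algorithm `SpecTD` repairs the scalar reward sequence and then solves the empirical TD equation. Changing a reward matters more where the features are unusual, so we weight the penalties by the features. A related spectral constraint was used for regression by S. Chen et al. (2021).

Use the explanations of Section 4 with $d=1$, one frequency $\lambda$, and $u=\Gamma_\lambda=1$. Define
$$\hat\Sigma=\frac1T\sum_{t\le T}\phi_t\phi_t^\top,\qquad \psi_t=\hat\Sigma^{-1/2}\phi_t,\qquad Q_i=\sum_{t\in I_i}\psi_t\psi_t^\top .$$
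If $\hat\Sigma$ is singular, return $0$. Let $N(o)=\psi_j\psi_j^\top$ if $o$ is a spike at $j$, and let $N(o)=0$ otherwise.

- **Repairing the rewards.** Choose $\hat\alpha$ to minimize
$$\Psi(\alpha)=\Big\|\frac1T\sum_i\mathbb E_{\alpha_i}\big[MN(o)+\nu p(o)Q_i\big]\Big\|+\frac1T\sum_i\Big(\frac{a_i|F_i(\lambda)|^2}{4M}+\frac{2n}\nu\mathbb E_{\alpha_i}c(o,1)\Big).$$
This is a semidefinite program of polynomial size. Put $\hat r_t=\mathbb E_{\hat\alpha_i}z_t(o)$ for $t\in I_i$.
- **Solving the TD equation.** Return $\hat\theta=\hat A^{-1}\frac1T\sum_t\phi_t\hat r_t$, where $\hat A=\hat\Sigma-\frac\gamma T\sum_{t<T}\phi_t\phi_{t+1}^\top$. This step is the pathwise least-squares TD of Lazaric et al. (2012).

## 6 Main Results

Define the *white level* of an envelope by
$$w(S)=\max\big\{\|v\|^2:\ v\in\mathbb R^d,\ vv^\top\preceq S(\lambda)\text{ for all }\lambda\big\}.$$
For $d=1$, this is $\min S$.

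**Theorem 3 (Spectral law).** *In every dimension and for every envelope $S$,*
$$\lim_{\epsilon\to0}\frac{\beta(\epsilon,S)^2}{\epsilon}=w(S).$$
*`SpecMean` approaches this constant arbitrarily closely. Moreover, $\beta(\epsilon,S)^2\ge w(S)\,\epsilon/(1-2\epsilon)$ for every $\epsilon<1/2$.*

The convergence in Theorem 3 is for a fixed $S$. The next result is uniform over a large class of chains.

**Corollary 4 (Reversible chains).** *Let $S\not\equiv0$ be the spectral density of the rewards of a reversible chain with nonnegative eigenvalues, for example a lazy reversible chain.*

*(a) With $n=4$ and $\Lambda=\{\pi\}$, `SpecMean` satisfies, for every $X\in\mathcal P(S)$ and every $T$ divisible by $4$,*
$$\mathbb E\big[|\hat\mu-\mathbb EX_0|\mathbf 1_{\mathcal G}\big]\le\sqrt{\frac{\max S}{T}}+(\sqrt2+C\sqrt\epsilon)\sqrt{\epsilon\min S}.$$
*Hence $1\le\beta(\epsilon,S)/\sqrt{\epsilon\min S}\le\sqrt2+C\sqrt\epsilon$.*

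*(b) If the attacker may instead choose which $\epsilon T$ samples to change, the floor is at least $\sqrt{\epsilon\int S}$.*

For policy evaluation we use $\|\theta\|_{\hat\Sigma}^2=\theta^\top\hat\Sigma\theta$. This measures the mean squared error of the values along the trajectory.

**Theorem 5 (Performance of `SpecTD` and lower bound).** *Let $S$ be a scalar envelope.*

*(a) Suppose the rewards have spectral density at most $S$, and take $\bar S\ge S_n(\lambda)$ and $\bar D\ge\mathbb E(r_1-r_0)^2$. Put $\sigma=\max\{\bar r,\rho,\|\theta^\star\|\}$ and $\mathcal H=\{\hat\Sigma\succeq\Sigma/2\}$. Then $\mathbb P(\mathcal H^c)\le CK\tau_{mix}/(\omega T)$, and*
$$\begin{aligned}(1-\gamma)\,\mathbb E\big[\|\hat\theta-\theta^\star\|_{\hat\Sigma}\mathbf 1_{\mathcal G\cap\mathcal H}\big]\le{}&2\sqrt{\epsilon\bar S}+Cn^3\epsilon\sqrt{\bar D}\\&+C\big(\sqrt{\bar S}+n^3\sqrt{\bar D}\big)\sqrt{\frac K{\omega T}}+C\sigma\sqrt{\frac{K\tau_{mix}}T}.\end{aligned}$$

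*(b) Fix any chain, any features whose span contains the constants, any $T$, and any estimator, which may see the states. There are rewards with spectral density at most $S$, and an attack, for which*
$$(1-\gamma)\,\mathbb E\|\hat\theta-\theta^\star\|_{\hat\Sigma}\ge\sqrt{\epsilon\min S}.$$

**Discussion.** Consider unit-variance data with autocorrelation $(1-1/\tau)^{|k|}$. Then
$$\max S=2\tau-1,\qquad \int S=1,\qquad \min S=\frac1{2\tau-1}.$$
The squared sampling error is of order $\tau/T$, while the squared Huber floor is of order $\epsilon/\tau$. Against chosen corruption times the squared floor is at least $\epsilon$. It is also at least $\epsilon$ under Huber contamination for any estimator whose limit depends only on the law of $Y_0$ (Appendix D, Step 5). Clipped and trimmed means are of this kind, with or without thinning, so they are suboptimal by an unbounded factor.

In higher dimensions, different frequencies can protect different directions. For $S=\operatorname{diag}(2+2\cos\lambda,\,2-2\cos\lambda)$ we have $w(S)=0$, although $\|S(\lambda)\|\ge2$ everywhere.

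In Theorem 5, a large $n$ and a suitable $\lambda$ bring $\bar S$ arbitrarily close to $\min S$. The leading corruption terms in (a) and (b) then differ by a factor of two. Without spectral information one can take $n=4$ and $\bar S=\bar D=4(\bar r^2+\rho^2)$. The corruption term for $\|\hat\theta-\theta^\star\|$ is then smaller than that of Maity and Mitra (2025a) by a factor of order $\sqrt{K/\omega}$. Their bound is in mean square, whereas ours is in mean on a likely event.

If every state is observed and visited many times, the states can be treated separately, and only the conditional variance matters (Maity and Mitra, 2026). Function approximation is meant for the opposite regime. Theorem 5(a) uses only the features and does not involve the number of states.

**Proof Sketch for Theorems 2 and 3.** We compare $\hat\alpha$ with the honest explanation, which knows the coins. Two explanations of a block share a trusted sample at each level they both use. Their repairs therefore agree up to lower-order terms, with one exception: one explanation keeps a value that the other removes as a spike. The disagreement is then essentially $|u^*F_i(\lambda)|$, at every frequency in $\Lambda$. The optimality condition of (2) bounds a chi-square distance between the two sets of weights, and this gives the constant one. For the lower bound, the attacker hides in the white component of the spectrum.

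## 7 Conclusion and Future Work

Under a second-moment model, the leading price of Huber contamination is set by the white component of the spectrum. We determined this price in every dimension and carried it over to TD learning within a factor of two. The exact floor at a fixed $\epsilon$ and the exact constant for TD learning remain open. Our estimators work in batch and require $\epsilon$ and spectral bounds. Streaming versions that learn these quantities would be useful.

## A Useful Results

**Fact 1 (Szegő–Kolmogorov; Doob, 1953, Chapter XII).** For a centered stationary real process with spectral density $f$, the best linear one-step predictor has mean squared error $\exp\int\log f$. If $f\ge0$ is even and integrable and $\int\log f>-\infty$, then
$$f(\lambda)=\Big(\exp\int\log f\Big)\Big|\sum_{k\ge0}b_ke^{-\mathrm ik\lambda}\Big|^2$$
for real square-summable $b_k$ with $b_0=1$.

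**Fact 2 (Fejér).** If $S$ is continuous, then $S_n\to S$ uniformly.

**Fact 3 (Tropp, 2015, Theorem 5.1.1).** If $Z_i$ are independent positive semidefinite $D\times D$ matrices with $\|Z_i\|\le R$, then $\mathbb E\|\sum_iZ_i\|\le2\|\sum_i\mathbb EZ_i\|+R\log D$.

**Fact 4.** In the policy evaluation model, let $G_t=G(s_t,r_t,s_{t+1})$ be a centered square-integrable vector. Then
$$\mathbb E\Big\|\frac1T\sum_{t\le T}G_t\Big\|^2\le C\tau_{mix}\,\mathbb E\|G_0\|^2/T .$$
Indeed, Ibragimov's (1962) inequality gives $|\mathbb E\langle G_0,G_{k+1}\rangle|\le2\sqrt{d_{mix}(k)}\,\mathbb E\|G_0\|^2$, where $d_{mix}(k)$ is the worst-case total variation distance to stationarity after $k$ steps. One then sums, using $d_{mix}(k)\le2^{-\lfloor k/\tau_{mix}\rfloor}$ (Levin and Peres, 2017).

## B The Water-Filling Law: Proof of Theorem 1

**Step 1. The upper bound in (a).** Put $Z_t=B_tW_t=Y_t-X_t$ and $\Delta=\mathbb EZ_0$. Then $\mathbb EZ_0^2=\epsilon\,\mathbb EW_0^2<\infty$. Let
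$$U_t=Y_t-\mathbb E[Y_t\mid X]=Z_t-\mathbb E[Z_t\mid X].$$
The processes $U$ and $\mathbb E[Y\mid X]$ are uncorrelated at all lags, so their spectral measures add. Hence $U$ has a spectral density $S_U\le S$. By Jensen's inequality,
$$\int S_U=\mathbb EU_0^2\le\mathbb EZ_0^2-\Delta^2 .$$

The variables $U_s$, $s<t$, are $\mathcal F_t$-measurable, and $\operatorname{Var}(U_t\mid\mathcal F_t)=\epsilon(1-\epsilon)W_t^2$. Fact 1 therefore gives
$$\exp\int\log S_U\ge(1-\epsilon)\,\mathbb EZ_0^2 .$$

Take $q=\epsilon$ in (1) and let $\kappa=\max\{1,\vartheta/S\}$, so that $\exp\int\log\kappa=1/(1-\epsilon)$. Using Jensen's inequality again,
$$\Delta^2\le\exp\int\log(\kappa S_U)-\int S_U\le\int(\kappa-1)S_U\le\int(\kappa-1)S=P(\epsilon,S).$$

**Step 2. An extremal sparse process.** Fix $q\in(0,1)$, and let $P=P(q,S)$ and $f=\min\{S,\vartheta\}$. By (1),
$$\exp\int\log f=(1-q)\vartheta,\qquad \int f=\vartheta-P .$$
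Let $b_k$ be the coefficients of $f$ in Fact 1. Parseval's identity gives
$$\chi:=\frac{1-q}q\sum_{k\ge1}b_k^2=1-\frac P{q\vartheta}<1 .$$

Let $A_t$ be independent Bernoulli$(q)$ variables, and put $\xi_t=A_t/q-1$. Consider the bilinear recursion, of the type studied by Giraitis and Surgailis (2002),
$$V_t=\sqrt P+\sum_{k\ge1}b_k\,\xi_{t-k}V_{t-k}.$$
We solve it among square-integrable sequences of the form $V_t=h(A_{t-1},A_{t-2},\dots)$. For any such sequence, the products $\xi_tV_t$ are centered and orthogonal, with variance $\frac{1-q}q\mathbb EV_0^2$. The right side is therefore an $L^2$ contraction with ratio $\sqrt\chi$.

Its fixed point satisfies $\mathbb EV_0^2=P+\chi\,\mathbb EV_0^2$. Thus $\mathbb EV_0^2=q\vartheta$, and $\xi_tV_t$ has variance $(1-q)\vartheta$. It follows that
$$Z_t(A):=A_tV_t/q=\sqrt P+\sum_{k\ge0}b_k\,\xi_{t-k}V_{t-k}$$
has mean $\sqrt P$ and spectral density $f\le S$. It is a stationary function of an i.i.d. sequence, so it lies in $\mathcal P(S)$.

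Taking $q=\epsilon$, $A=B$, $X\equiv0$ and $W_t=V_t/\epsilon$ proves attainment in (a).

**Step 3. Two indistinguishable instances.** Now let $q=\epsilon/(1-\epsilon)$. Independently at each time, draw $J_t\in\{+,0,-\}$ with probabilities $\epsilon,\,1-2\epsilon,\,\epsilon$. If $J_t=0$, set $A_t^+=A_t^-=0$. If $J_t=\pm$, set $A_t^\pm=1$ and draw $A_t^\mp$ from Bernoulli$(q)$.

Let $B_t^\pm=\mathbf 1\{J_t=\mp\}$. Given either value of $B_t^\pm$, the variable $A_t^\pm$ is Bernoulli$(q)$. Hence the Bernoulli$(\epsilon)$ coins $B^\pm$ are independent of $X^\pm:=\pm Z(A^\pm)\in\mathcal P(S)$.

Let $V^\pm$ be the solution in Step 2 driven by $A^\pm$. Define $Y_t=\pm V_t^\pm/q$ if $J_t=\pm$, and $Y_t=0$ if $J_t=0$. Then $Y_t=X_t^\pm$ whenever $B_t^\pm=0$. Otherwise the reported value $\mp V_t^\mp/q$ depends only on earlier times, so both attacks are causal.

The same observations thus arise from clean means $\sqrt P$ and $-\sqrt P$. For every $T$, the two expected errors of any estimator sum to at least $2\sqrt P$. This proves (b). ∎

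## C Performance Analysis for `SpecMean`: Proof of Theorem 2

**Step 1. Comparing two explanations.**

**Lemma 6.** *Let $o,o'$ be explanations of block $i$, let $(\lambda,u)$ be a test, and let $f\in\mathbb R^{I_i}$. Then*
$$\sum_{t\in I_i}|f_t|\,|u^*(z_t(o)-z_t(o'))|\le E+\nu\|f\|^2\big(p(o)+p(o')\big)+\frac{2n}\nu\big(c(o,u)+c(o',u)\big).$$
*Here $E=|f_j|\,|u^*F_i(\lambda)|$ if one explanation is intact and the other is a spike at $j$. Otherwise $E=0$.*

*Proof.* Primes mark quantities that belong to $o'$. Write $\Delta_t=|u^*(z_t-z_t')|$. By the AM–GM inequality, it suffices to bound the left side by $E+2\|f\|\sqrt{2n(p+p')(c+c')}$.

If both explanations are intact, then $\Delta=0$.

Suppose $o$ is a spike at $j$ and $o'$ is intact. Since $\sum_{t\in I_i}e^{-\mathrm i\lambda t}=0$, we have $F_i(\lambda)=\sum_{t\in I_i}e^{-\mathrm i\lambda t}(y_t-v)$. Therefore
$$\Delta_j=|u^*(y_j-v)|\le|u^*F_i(\lambda)|+\sqrt{ng_0}.$$
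The other $\Delta_t$ vanish. The claim follows because $g_0\le c$ and $p=1$.

In the remaining cases, let $k$ be the larger of the two levels. The sets $\mathcal T_k$ and $\mathcal T_k'$ are strict majorities of the same window, so they intersect. This gives
$$|u^*(v-v')|\le\sqrt{g_k}+\sqrt{g_k'}.$$
Also, $\sum_{t\in I_i}|u^*(z_t-v)|^2$ equals $0$ for a burst and $g_0$ for the other two types.

For two spikes, $k=0$, and the triangle inequality gives $\|\Delta\|\le(1+\sqrt n)(\sqrt c+\sqrt{c'})$.

If at least one explanation is a burst, then $p+p'\ge16^k/\epsilon$. Both $g_k$ and, when defined, $g_0$ are at most $16^kc/\epsilon$, and likewise for $o'$. Hence $\|\Delta\|\le(1+\sqrt n)\sqrt{p+p'}\,(\sqrt c+\sqrt{c'})$.

In both cases $\|\Delta\|\le2\sqrt{2n(p+p')(c+c')}$, and the Cauchy–Schwarz inequality finishes the proof. ∎

**Step 2. The honest explanation.** Work on $\mathcal G$ and fix a block $i$. Let $k$ be the least level such that the uncorrupted times form a strict majority of $I_{i,l}$ for every $l\in\{k,\dots,L\}$. This level exists on $\mathcal G$. Let $\mathcal T_l$ be the set of uncorrupted times in $I_{i,l}$, and take the anchor $y_s=x_s$ for some $s\in\mathcal T_k$.

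If $k=0$ and the block has no corrupted time, declare it intact. If $k=0$ and it has exactly one, declare a spike there. Otherwise declare a burst. Call this explanation $o_i^\circ$. Let $\alpha^\circ$ be the corresponding point masses, and let $a_i^\circ\in\{0,1\}$ be their intact weights.

Let $H_i$ indicate that block $i$ contains a corrupted time, and put
$$R_i=\mathbf 1\{I_i\text{ has at least two corrupted times}\}+\sum_{l=0}^L16^{l+1}\mathbf 1\{\text{at least half of }I_{i,l}\text{ is corrupted}\}.$$
An honest burst has $16^k\le R_i$. For $k=0$ this follows from the first term, and for $k\ge1$ from the term $l=k-1$. Hence
$$1-a_i^\circ\le H_i+R_i,\qquad p(o_i^\circ)\le\bar p_i:=H_i+R_i/\epsilon.\tag{4}$$

Next define
$$h_{i,l}(u)=|I_{i,l}|^2\sum_{t:\ t,t+1\in I_{i,l}}|u^*(x_{t+1}-x_t)|^2 .$$
For $l\ge k$ we have $s\in I_{i,l}$. Telescoping and the Cauchy–Schwarz inequality then give $\sum_{t\in I_{i,l}}|u^*(x_t-x_s)|^2\le h_{i,l}(u)$. Therefore
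$$c(o_i^\circ,u)\le\bar c_i(u):=H_ih_{i,0}(u)+\epsilon\sum_{l=0}^L16^{-l}h_{i,l}(u).\tag{5}$$

The repair error $\sum_{t\in I_i}|u^*(z_t(o_i^\circ)-x_t)|^2$ is zero for an intact block, at most $h_{i,0}(u)$ for a spike, and at most $h_{i,k}(u)$ for a burst. In each case it is at most $\bar p_i\bar c_i(u)$. So, for every $f\in\mathbb R^{I_i}$,
$$\sum_{t\in I_i}|f_t|\,|u^*(z_t(o_i^\circ)-x_t)|\le\nu\|f\|^2\bar p_i+\frac{2n}\nu\bar c_i(u).\tag{6}$$
The nonnegative quantities $H_i,R_i,\bar p_i,\bar c_i$ are defined outside $\mathcal G$ as well.

**Step 3. The expected honest costs.** Write $B_t=B_t'B_t''$ with independent Bernoulli factors of means $\epsilon_0$ and $\epsilon/\epsilon_0$. Suppose at least half of a window of length $N\ge3$ is corrupted. Then at least half of its $B_t'$ equal one, and at least two of its $B_t''$ equal one. This has probability at most $\varrho^N(N\epsilon/\epsilon_0)^2$. Thus
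$$\mathbb P(\text{at least half of }I_{i,l}\text{ is corrupted})\le C\epsilon^2n^24^l\varrho^{2^l}.\tag{7}$$
Two corrupted times in one block have probability at most $\epsilon^2n^2$. Summing over $l$, we obtain
$$\mathbb EH_i\le\epsilon n,\qquad \mathbb ER_i\le C\epsilon^2n^2,\qquad \mathbb E\bar p_i\le C\epsilon n^2.\tag{8}$$

Now condition on $x$. Each increment lies in at most $2^{l+1}$ windows of level $l$. Hence $\frac1T\sum_ih_{i,l}(u)\le8^{l+1}n^2\mathsf D(x)$ for every test. The second term of (5) therefore contributes at most $16\epsilon n^2\mathsf D(x)$ to $\frac1T\sum_i\bar c_i(u)$.

For the first term, apply Fact 3 to the independent block-diagonal matrices
$$H_i\bigoplus_{\lambda\in\Lambda}\ \sum_{t:\ t,t+1\in I_i}\Gamma_\lambda^{-1/2}(x_{t+1}-x_t)(x_{t+1}-x_t)^\top\Gamma_\lambda^{-1/2}.$$
They have dimension $d|\Lambda|$ and norm at most $n\max_t\|x_{t+1}-x_t\|_\Gamma^2$. So the conditional expectation of $\sup_{(\lambda,u)}\frac1T\sum_iH_ih_{i,0}(u)$ is at most $2\epsilon n^3\mathsf D(x)$. Averaging over $x$ gives
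$$\mathbb E\sup_{(\lambda,u)}\frac1T\sum_i\bar c_i(u)\le C\epsilon n^3\bar D.\tag{9}$$

Define
$$\mathcal J=\sup_{(\lambda,u)}\frac1T\sum_i\Big(\nu n\bar p_i+\frac{2n}\nu\bar c_i(u)\Big).$$
By (8), (9) and $\nu=n\sqrt{\bar D}$, we have $\mathbb E\mathcal J\le Cn^3\epsilon\sqrt{\bar D}$.

**Step 4. The optimality condition.** The objective (2) is lower semicontinuous on a compact set and is finite somewhere. So it has a minimizer $\hat\alpha$, and the intact weights $a_i$ of this minimizer are positive. Move from $\hat\alpha$ towards $\alpha^\circ$. Optimality and the convexity of $\Xi$ give
$$\frac MT\sum_i\Big(\frac1{a_i}-1\Big)(a_i^\circ-a_i)\le\Xi(\alpha^\circ)-\Xi(\hat\alpha).$$
For $a^\circ\in\{0,1\}$ we have the identity $(a-a^\circ)^2/a=(1/a-1)(a^\circ-a)+1-a^\circ$. Consequently,
$$\frac MT\sum_i\frac{(a_i-a_i^\circ)^2}{a_i}+\Xi(\hat\alpha)\le\frac MT\sum_i(1-a_i^\circ)+\Xi(\alpha^\circ).\tag{10}$$
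An honest intact block has $y_t=x_t$ throughout. By (4) and (5), it follows that $\Xi(\alpha^\circ)\le\mathsf S(x)/(4M)+\mathcal J$.

**Step 5. Combining the bounds.** Fix a test. Apply Lemma 6 with $f\equiv1$ and $o'=o_i^\circ$, and average over $o\sim\hat\alpha_i$. The average of $E$ is at most
$$|a_i-a_i^\circ|\,|u^*F_i(\lambda)|\le M\frac{(a_i-a_i^\circ)^2}{a_i}+\frac{a_i|u^*F_i(\lambda)|^2}{4M}.$$
Sum over the blocks and add (6). This bounds $|u^*(\hat\mu-\frac1T\sum_tx_t)|$ by the left side of (10) plus $2\mathcal J$. Hence, on $\mathcal G$,
$$\Big\|\hat\mu-\frac1T\sum_tx_t\Big\|_\Gamma\le\frac MT\sum_i(H_i+R_i)+\frac{\mathsf S(x)}{4M}+3\mathcal J .$$
The right side has expectation at most $(1+Cn\epsilon)\epsilon M+\bar S/(4M)+Cn^3\epsilon\sqrt{\bar D}$. Substituting $M=\frac12\sqrt{\bar S/\epsilon}$ proves the theorem. ∎

## D The Spectral Law: Proofs of Theorem 3 and Corollary 4

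**Step 1. The lower bound.** Apply Step 3 of Appendix B to the scalar envelope $1$. There $\vartheta=1/(1-q)$ and $b_k=0$ for $k\ge1$. So $X^\pm$ are i.i.d. sequences with variance one and means $\pm\sqrt{\epsilon/(1-2\epsilon)}$, and they have a common corrupted version $Y$.

Multiply all three processes by a vector $v$ that attains $w(S)$. The clean processes then have spectral density $vv^\top\preceq S$. Hence $\beta(\epsilon,S)^2\ge w(S)\epsilon/(1-2\epsilon)$.

The same bound holds if the spectral density must equal $S$. To see this, add to all three processes one independent Gaussian process with spectral density $S-vv^\top$.

**Step 2. The upper bound.** Fix $\eta>0$. Let $\Lambda_N=\{2\pi k/2^N:1\le k<2^N\}$. The compact sets
$$\{v\in\mathbb R^d:\ vv^\top\preceq S(\lambda)+I/N\text{ for all }\lambda\in\Lambda_N\}$$
decrease in $N$. By continuity of $S$, their intersection is the set in the definition of $w(S)$. Choose $N$ so that $\|v\|^2\le w(S)+\eta$ on the $N$th set.

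Put $\Lambda=\Lambda_N$ and $\Gamma_\lambda=S(\lambda)+I/N$. The $N$th set is then the unit ball of $\|\cdot\|_\Gamma$, so
$$\|v\|\le\sqrt{w(S)+\eta}\,\|v\|_\Gamma\qquad\text{for all }v\in\mathbb R^d .$$
By Fact 2, we can choose a multiple $n\ge3$ of $2^N$ such that $S_n(\lambda)\prec\Gamma_\lambda$ on $\Lambda$. Set
$$\bar S=1,\qquad \bar D=1+4\sup_{(\lambda,u)}u^*\Big(\int S\Big)u .$$
None of these choices depends on $\epsilon$. We run `SpecMean` after discarding fewer than $n$ samples.

Let $X\in\mathcal P(S)$ and $\lambda\in\Lambda$. The vector $F=\sum_{t=1}^ne^{-\mathrm i\lambda t}X_t$ is centered and satisfies $\frac1n\mathbb EFF^*\preceq S_n(\lambda)$. The increments of $X$ have second moment matrix at most $4\int S$. They are identically distributed and square integrable, so $\mathbb E\max_{t<T}\|X_{t+1}-X_t\|^2=o(T)$.

The $L^1$ ergodic theorem, applied to the shift and to its $n$th power, now gives $\mathbb E\,\mathsf S(X)\le\bar S$ and $\mathbb E\,\mathsf D(X)\le\bar D$ for all large $T$. It also shows that the clean sample mean converges to $\mathbb EX_0$ in $L^1$.

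Finally, replace the output by $0$ if its norm exceeds $\log T$. For large $T$ this cannot increase the error, and it makes the contribution of $\mathcal G^c$ tend to zero. Theorem 2 yields
$$\beta(\epsilon,S)\le\sqrt{w(S)+\eta}\,\Big((1+Cn\epsilon)\sqrt\epsilon+Cn^3\epsilon\sqrt{\bar D}\Big).$$
Letting $\epsilon\to0$ and then $\eta\to0$ proves Theorem 3. ∎

**Step 3. Proof of Corollary 4(a).** By the spectral theorem, the autocovariance of the rewards is $\sum_j\sigma_j^2\zeta_j^{|k|}$ with $\zeta_j\in[0,1)$. The reward noise contributes a term with $\zeta_j=0$. Thus
$$S(\lambda)=\sum_j\sigma_j^2\frac{1-\zeta_j^2}{|1-\zeta_je^{\mathrm i\lambda}|^2},\qquad \min S=S(\pi)=\sum_j\sigma_j^2\frac{1-\zeta_j}{1+\zeta_j}.$$
Direct calculation gives
$$S_4(\pi)=\sum_j\sigma_j^2(1-\zeta_j)\Big(1-\frac{\zeta_j}2+\frac{\zeta_j^2}2\Big)\le2\min S,$$
$$\int|1-e^{\mathrm i\lambda}|^2S=2\sum_j\sigma_j^2(1-\zeta_j)\le4\min S.$$
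By (3), Theorem 2 applies with $\Gamma_\pi=1$, $\bar S=2\min S$ and $\bar D=4\min S$. The clean sample mean has variance at most $\max S/T$, which gives the finite-time bound. The bounds on $\beta$ follow from Step 1 and the truncation in Step 2.

**Step 4. Proof of Corollary 4(b).** Fix $\epsilon'<\epsilon$, and let $\sigma_0^2=\int S$ and $q_j=\epsilon'\sigma_j^2/\sigma_0^2$. Take independent stationary two-state chains $A^j$. At each step, $A^j$ keeps its value with probability $\zeta_j$ and is otherwise redrawn from Bernoulli$(q_j)$.

The process $X=(\sigma_0/\sqrt{\epsilon'})\sum_jA^j$ has autocovariance $\sum_j(1-q_j)\sigma_j^2\zeta_j^{|k|}$. Hence $\pm X\in\mathcal P(S)$, with means $\pm\sigma_0\sqrt{\epsilon'}$. Also $\mathbb P(X_0\ne0)\le\epsilon'$. With probability tending to one, the attacker can therefore set every sample to zero under either sign. The floor is thus at least $\sigma_0\sqrt{\epsilon'}$, and we let $\epsilon'\uparrow\epsilon$. ∎

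**Step 5. Estimators that use only the marginal law.** Take one chain $A$ as in Step 4, with $\zeta=1-1/\tau$ and $q=\epsilon/(1-\epsilon)$. Let $X=\pm A/\sqrt{q(1-q)}$, and let the Huber attacker report $\mp1/\sqrt{q(1-q)}$. The law of $Y_0$ is the same for both signs, while the clean means are $\pm\sqrt{\epsilon/(1-2\epsilon)}$. This proves the claim made in Section 6.

## E Analysis of `SpecTD`: Proof of Theorem 5

**Step 1. Reduction to the repair error.** By the Cauchy–Schwarz inequality, $\theta^\top\hat A\theta\ge(1-\gamma)\|\theta\|_{\hat\Sigma}^2$ for all $\theta$. Hence, on $\mathcal H$, the matrix $\hat A$ is invertible and $(1-\gamma)\|\theta\|_{\hat\Sigma}\le\|\hat\Sigma^{-1/2}\hat A\theta\|$. We apply this to
$$\hat A(\hat\theta-\theta^\star)=\frac1T\sum_t\phi_t(\hat r_t-r_t)+\frac1T\sum_t\phi_t\delta_t-\frac\gamma T\phi_T\phi_{T+1}^\top\theta^\star .$$

The vectors $\Sigma^{-1/2}\phi_t\delta_t$ are centered and have second moment at most $CK\sigma^2$. On $\mathcal H$ we have $\hat\Sigma^{-1}\preceq2\Sigma^{-1}$. By Fact 4, the second term contributes at most $C\sigma\sqrt{K\tau_{mix}/T}$ in expectation. The third term contributes at most $C\sigma\sqrt K/T$.

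Fact 4 also applies to $\Sigma^{-1/2}\phi_t\phi_t^\top\Sigma^{-1/2}-I$, whose squared Frobenius norm has mean at most $K/\omega$. Chebyshev's inequality then gives the stated bound on $\mathbb P(\mathcal H^c)$.

**Step 2. Comparison with the honest explanation.** Work on $\mathcal G\cap\mathcal H$, use the notation of Appendix C with $x=r$, and put
$$\mathcal J'=\nu\Big\|\frac1T\sum_i\bar p_iQ_i\Big\|+\frac{2n}{\nu T}\sum_i\bar c_i(1).$$
For a unit vector $h$, apply Lemma 6 with $f_t=h^\top\psi_t$. On block $i$ we have $\|f\|^2=h^\top Q_ih$.

When $E\ne0$, use $E\le Mf_j^2+|F_i(\lambda)|^2/(4M)$. In $\Psi$, the first of these terms is paid by the spike explanation and the second by the intact one. Average over $\hat\alpha$, add (6), and take the supremum over $h$. This gives
$$\Big\|\frac1T\sum_t\psi_t(\hat r_t-r_t)\Big\|\le\Psi(\hat\alpha)+\Psi(\alpha^\circ)+\mathcal J'\le2\Psi(\alpha^\circ)+\mathcal J'.$$
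Honest spikes occur only at corrupted times, and honest intact blocks are clean. So the right side is at most
$$2M\Big\|\frac1T\sum_tB_t\psi_t\psi_t^\top\Big\|+\frac{\mathsf S(r)}{2M}+3\mathcal J'.\tag{11}$$

**Step 3. Averaging over the coins.** Condition on a state sequence in $\mathcal H$, and let $\eta=\sqrt{2K/(\omega T)}$. We have $\frac1T\sum_t\psi_t\psi_t^\top=I$ and $\|\psi_t\|^2\le2/\omega$. It follows that
$$\frac1{T^2}\sum_t\|\psi_t\|^4\le\eta^2,\qquad \frac1{T^2}\sum_i\|Q_i\|_F^2\le n\eta^2 .$$
Bounding the centered sum in Frobenius norm gives
$$\mathbb E\Big\|\frac1T\sum_tB_t\psi_t\psi_t^\top\Big\|\le\epsilon+\sqrt\epsilon\,\eta .$$

Similarly, let $E_1,\dots,E_m$ be events of probability at most $\pi_0$, each independent of all but $N$ of them. Their indicators have covariances at most $\pi_0$ in absolute value, so
$$\mathbb E\Big\|\frac1T\sum_i\mathbf 1_{E_i}Q_i\Big\|\le\pi_0+\sqrt{\pi_0Nn}\,\eta .$$
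Apply this to each indicator in $\bar p_i$:

- for $H_i$, take $N=1$ and $\pi_0=\epsilon n$;
- for two corrupted times in a block, take $N=1$ and $\pi_0=\epsilon^2n^2$;
- for windows of level $l$, take $N=2^{l+2}$ and $\pi_0$ from (7).

The sum over $l$ converges, and we obtain $\mathbb E\|\frac1T\sum_i\bar p_iQ_i\|\le Cn^2(\epsilon+\eta)$. By (3) and (9),
$$\mathbb E[\mathcal J'\mathbf 1_{\mathcal H}]\le Cn^3\sqrt{\bar D}\,(\epsilon+\eta).$$
The expectation of (11) on $\mathcal H$ is therefore at most
$$2\sqrt{\epsilon\bar S}+\sqrt{\bar S}\,\eta+Cn^3\sqrt{\bar D}\,(\epsilon+\eta).$$
Together with Step 1, this proves (a).

**Step 4. The lower bound.** Take as rewards the i.i.d. processes $\sqrt{\min S}\,X^\pm$ from Step 1 of Appendix D, independent of the states. The observations, including the states, are identical in the two instances. The value functions are the constants
$$\pm\frac1{1-\gamma}\sqrt{\frac{\epsilon\min S}{1-2\epsilon}} .$$
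They lie in the span of the features, so the two TD fixed points represent them exactly. The triangle inequality for $\|\cdot\|_{\hat\Sigma}$ gives (b). ∎
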